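\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\Rb}{R^{\mathrm{band}}}
\newcommand{\dv}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal Dividend Problem: Minimax Regret\\ Given the Diffusion Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohen and Young proved that the optimal dividend barrier $b_D$ of the diffusion approximation loses $\mO(n^{-1/2})$ in the $n$-scaled Cram\'er--Lundberg model. This barrier uses only the claim rate and two moments of the claims. We find the exact order of the smallest worst-case loss that can be guaranteed from such information, over claim measures whose support and density are bounded by a sufficiently large constant. The answer depends on the slope $K$ of the diffusion value function at zero. If $K<2$ and the initial surplus is $x\in[0,b_D]$, the order is $n^{-1/2}$ for band strategies and $1/(\sqrt n+nx)$ for arbitrary strategies, which may learn from the claims. Neither order changes when any fixed number of further moments is known. If $K\ge2$ and $x\in(0,b_D)$ is fixed, the two orders are $n^{-1}$ and $n^{-2}$, except at a single value $K_*\approx4.21$, where they are $n^{-2}$ and $n^{-3}$.

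\medskip
{\bf Keywords}: Optimal dividends, Cram\'er--Lundberg model, diffusion approximation, band strategy, minimax lower bound.

\medskip
{\bf AMS 2020 Subject Classification}: 91G05, 93E20, 93E35, 62C20.
\end{abstract}

\section{Introduction}

One reason to replace a risk process by its diffusion approximation is that the claim distribution is seldom known, whereas a few of its moments are. Cohen and Young \cite{CY} justify this practice for the dividend problem. They multiply the claim rate by $n$, divide the claims by $\sqrt n$, and prove for light-tailed claims that the diffusion barrier $b_D$ is $\mO(n^{-1/2})$-optimal, uniformly in the initial surplus. Thus a single strategy is nearly optimal for many models at once. We ask how much better a single strategy can be.

We call the difference between the optimal value and the payoff of a strategy its \emph{regret}. The insurer knows the premium rate, the claim rate, and the first $k\ge2$ moments of the claims. It also knows that the support and density of the claim measure are bounded by a large constant $L$. We determine the order of the minimax regret for two classes of strategies. The first consists of band strategies, which act on the current surplus only, and which suffice when the model is known. The second consists of all strategies, including those that estimate the claim distribution as claims arrive.

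Let $\mu$ and $\sigma^2$ be the drift and variance of the diffusion, let $\delta$ be the discount rate, and let $V_D$ be the diffusion value function. The answer is governed by
\begin{equation}\label{eq:K}
K=V_D'(0)=\Big(\frac{1+\rho}{1-\rho}\Big)^{\rho}>1,\qquad \rho=\frac{\mu}{\sqrt{\mu^2+2\delta\sigma^2}}\,.
\end{equation}
Theorems \ref{thm:low} and \ref{thm:high} give matching upper and lower bounds of the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
 & moments & initial surplus & band strategies & all strategies\\ \hline
$K<2$ & any fixed $k$ & all $x\in[0,b_D]$ & $n^{-1/2}$ & $1/(\sqrt n+nx)$\\
$K\ge2$, $K\ne K_*$ & $k=2$ & fixed $x\in(0,b_D)$ & $n^{-1}$ & $n^{-2}$\\
$K=K_*\approx4.21$ & $k=2$ & fixed $x\in(0,b_D)$ & $n^{-2}$ & $n^{-3}$
\end{tabular}
\end{center}
In each row, the barrier $b_D$ attains the order for band strategies. The first row shows that no strategy based on finitely many moments improves the uniform rate in \cite[Theorem 3.3]{CY}, even if it learns from the claims. At a fixed positive surplus, learning improves the rate to $1/n$ and no further.

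We compare these results with earlier work. B\"auerle \cite{B} proves convergence, without a rate, when the dividend rate is bounded. The comparison method of \cite{CY} gives upper bounds of order $n^{-1/2}$, and Liang, Liang, and Young \cite{LLY} and Azcue et al.\ \cite{ALMY} obtain such bounds for reinsurance problems. We know of no earlier minimax lower bound in this scaling. Gerber, Shiu, and Smith \cite{GSS} approximate the optimal barrier by matching additional moments. When $K<2$, our lower bound shows that no such rule improves the worst-case order, even if it may use many bands. When $K\ge2$, we show that $k$ moments give regret $\mO(n^{-(k-1)})$. Shimizu and Shiraishi \cite{SS} estimate a dividend barrier from data, and Christensen, Strauch, and Trottner \cite{CST} study data-driven ergodic singular control. Minimax lower bounds for other control problems appear in \cite{CDS,WBG}. Our setting differs in that the diffusion limit is known, and all further information must be collected from the surplus process that is being controlled, before its ruin.

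The lower bound for $K<2$ comes from surplus levels of order $n^{-1/2}$. It is known that paying dividends at a small surplus can be optimal even though retaining a larger surplus is also optimal; see Azcue and Muler \cite{AM} and, for small safety loadings, Miao \cite{Miao}. We construct a model that is asymptotically indifferent to such payments, and we break the tie in both directions without changing the first $k$ moments. A wrong decision then has a cost that is linear in the size of the perturbation. For $K\ge2$, a distribution-free inequality excludes these ties. Only the position of the main barrier then matters, and errors in it have quadratic cost. We borrow the scale-function treatment of barriers from \cite{APP,Loeffen}, and we use Le Cam's two-point method \cite{T}. The expansion of the scale function is in the spirit of Siegmund \cite{Sieg}.

Section \ref{sec:model} recalls the risk model and the known results that we need. Section \ref{sec:asymp} defines the minimax regret and proves the two theorems. Three supporting calculations are in the appendices.

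\section{Classical risk model and band strategies}\label{sec:model}

\subsection{Model and regret}

Claims arrive at rate $\lambda$ and have distribution $F$. We call $\nu=\lambda F$ the \emph{claim measure}, and we assume that it has bounded support and a bounded density. Write $\bar\nu(y)=\nu((y,\infty))$ and $m_j=\int y^j\,\nu(dy)$, so that $m_0=\lambda$. If $S_t$ denotes aggregate claims and $c$ the premium rate, the surplus is
\[
X_t=z+ct-S_t-D_t .
\]
A \emph{strategy} $D$ is a non-decreasing, right-continuous, non-anticipating functional of the claims, with $D_{0-}=0$. A claim is settled before any simultaneous dividend, and no dividend may make the surplus negative. Both $X$ and $D$ are stopped at $\tau=\inf\{t:X_t<0\}$. The same strategy can be used under different claim measures. For a discount rate $q>0$, the payoff, value, and regret are
\[
J(z;D)=\E\int_{[0,\tau)}e^{-qt}dD_t,\qquad v(z)=\sup_DJ(z;D),\qquad r(z;D)=v(z)-J(z;D).
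\]
Let $T$ be a stopping time, and let $D^T$ be the continuation of $D$ after $T$, given the past. The dynamic programming principle gives
\begin{equation}\label{eq:restart}
r(z;D)\ge\E\big[e^{-qT}r(X_T;D^T);\,T<\tau\big].
\end{equation}

Define $\dv{\varphi}_T=\E\int_{[0,T]}e^{-qt}\varphi(X_t)\,dD_t$, with the convention that a lump payment from level $y$ to level $y'$ contributes $e^{-qt}\int_{y'}^y\varphi$. We omit $T=\infty$, so that $J=\dv1$. Let
\[
\mL\varphi(z)=c\varphi'(z)-q\varphi(z)+\int\big(\varphi(z-y)-\varphi(z)\big)\nu(dy).
\]
If $\varphi$ is locally bounded on $\R$ and $C^1$ on $[0,\infty)$, and $T$ is bounded, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
\E\big[e^{-q(T\wedge\tau)}\varphi(X_{T\wedge\tau})\big]+\dv{\varphi'}_T=\varphi(z)+\E\int_0^{T\wedge\tau}e^{-qt}\mL\varphi(X_t)\,dt .
\end{equation}
We pass to unbounded $T$ by monotone or dominated convergence.

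\subsection{Results from Azcue and Muler \cite{AM,AMbook}}\label{sec:known}

A \emph{band strategy} is given by a partition $[0,\infty)=\mA\cup\mB\cup\mC$, with $\mA$ compact and non-empty, as follows. At a point of $\mA$, the premium is paid out until the next claim. For $z\in\mB$, there is $a\in\mA$ with $a<z$ and $(a,z]\subset\mB$, and $z-a$ is paid at once. For $z\in\mC$, there is $a\in\mA$ with $a>z$ and $[z,a)\subset\mC$, and nothing is paid. A barrier strategy is the case in which $\mA$ is a single point.

Extend $v$ by zero to $(-\infty,0)$, and put
\[
p(z)=\frac1c\Big[(m_0+q)v(z)-\int_0^zv(z-y)\,\nu(dy)\Big].
\]
We use the following result, which goes back to Gerber \cite{G}; see \cite{AM}, \cite[Chapter 5]{AMbook}, and \cite[Section 2.4]{S}. \emph{The function $v$ is locally Lipschitz on $[0,\infty)$, $p$ is continuous, and $1\le v'\le p$ almost everywhere. One band strategy is optimal for every initial surplus. For this strategy, $\mA=\{p=1\}$, $v'=1$ a.e.\ on $\mB$, and $v'=p$ a.e.\ on $\mC$.}

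For $q\ge0$, let $W$ be the scale function. It vanishes on $(-\infty,0)$ and solves $\mL W=0$ on $[0,\infty)$; we normalize it by $W(0)=m_2/(2c)$. Equivalently,
\begin{equation}\label{eq:volterra}
cW'(z)=W(0)\big(q+\bar\nu(z)\big)+\int_0^zW'(z-y)\big(q+\bar\nu(y)\big)dy ,
\end{equation}
so $W'$ is continuous and non-negative. Differentiation shows that, for locally bounded $\xi$,
\begin{equation}\label{eq:duhamel}
\mL(W*\xi)=\tfrac12m_2\,\xi\quad\text{a.e. on }[0,\infty).
\end{equation}
For $A>z$, let $T_A=\inf\{t:X_t\ge A\}$ and $\pi=\E[e^{-qT_A};T_A<\tau]$. By \eqref{eq:dynkin}, every strategy satisfies
\begin{equation}\label{eq:budget}
\dv{W'}\le W(z),\qquad \dv{W'}_{T_A}=W(z)-\pi W(A).
\end{equation}
Also by \eqref{eq:dynkin}, the barrier strategy at $a\ge z$ has payoff $W(z)/W'(a)$.

\section{Asymptotic analysis of the minimax regret}\label{sec:asymp}

\subsection{Scaled models with a common diffusion approximation}

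Fix $\mu,\sigma,\delta>0$ and $L>0$ with $L^4>3\sigma^2$. Let $\mM=\mM_L$ be the set of claim measures on $[0,L]$ that have density at most $L$ and satisfy $m_2=\sigma^2$. On $\mM$, both $m_0$ and $m_1$ are bounded and bounded away from zero. By the Arzel\`a--Ascoli theorem, $\mM$ is compact for the distance $\|\bar\nu_1-\bar\nu_2\|$, in which $\|\cdot\|$ is the supremum norm.

As in \cite{CY}, the $n$-scaled model has claim rate $nm_0$, claims divided by $\sqrt n$, premium rate $\mu+\sqrt n\,m_1$, and discount rate $\delta$. Denote its value and payoff by $V_n^\nu$ and $J_n^\nu$. Every $\nu\in\mM$ has the diffusion approximation $\mu t+\sigma B_t$. Let $\gamma_1>0>-\gamma_2$ be the roots of $\frac12\sigma^2u^2+\mu u=\delta$, and put
\[
\Gamma=\gamma_1+\gamma_2,\qquad g(x)=\frac{e^{\gamma_1x}-e^{-\gamma_2x}}{\Gamma},\qquad b_D=\frac2\Gamma\ln\frac{\gamma_2}{\gamma_1}.
\]
Then $\rho=(\gamma_2-\gamma_1)/\Gamma$, and $g'$ is strictly convex, with minimum $1/K$ at $b_D$. The function $V_D$ equals $Kg$ on $[0,b_D]$ and has slope one thereafter.

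For $k\ge2$, let $\mM(\mathbf m)$ be the set of $\nu\in\mM$ with $(m_0,\dots,m_k)=\mathbf m$. The \emph{minimax regret} is
\begin{equation}\label{eq:minimax}
R_{n,k}(x)=\sup_{\mathbf m}\ \inf_D\ \sup_{\nu\in\mM(\mathbf m)}\big[V_n^\nu(x)-J_n^\nu(x;D)\big],
\end{equation}
in which $\mathbf m$ ranges over the vectors with $\mM(\mathbf m)\neq\emptyset$. The strategy may depend on everything except $\nu$. Define $\Rb_{n,k}(x)$ in the same way, with the infimum restricted to band strategies.

In the proofs, we multiply money by $\sqrt n$ and time by $n$. This produces the model of Section \ref{sec:model} with claim measure $\nu$ and
\[
\eps=n^{-1/2},\qquad c=m_1+\mu\eps,\qquad q=\delta\eps^2,\qquad z=x/\eps .
\]
The regret in \eqref{eq:minimax} equals $\eps\,r(z;D)$, and the barrier $b_D$ becomes $\ell=b_D/\eps$. We write $w$ for the function $W'$ at $\eps=0$.

Throughout, $\eps$ is sufficiently small, and $C$ and $\kappa$ are positive constants that may change from line to line. Unless we say otherwise, they depend only on $\mu,\sigma,\delta,L,k$. The symbol $\mO(\eps^\infty)$ means $\mO(\eps^j)$ for every $j$.

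\subsection{Preliminary estimates}

The first lemma is proved in Appendix \ref{app:W}, where $g_\eps$ is given explicitly.

\begin{lemma}\label{lem:W}
There is $\alpha>0$ such that the following hold uniformly over $\nu\in\mM$.
\begin{enumerate}
\item[$(i)$] There is a smooth function $g_\eps$, with $g_\eps'''\ge\kappa$ on $\R$, such that
\[
|W(z)-\eps^{-1}g_\eps(\eps z)|+|W'(z)-g_\eps'(\eps z)|\le Ce^{-\alpha z},\qquad z\ge0 .
\]
On compact sets, $g_\eps-g$ and each of its derivatives are $\mO(\eps)$.
\item[$(ii)$] We have $|w(z)-1|\le Ce^{-\alpha z}$, and $|W'-w|\le C_A\eps$ on each interval $[0,A]$. The map $\nu\mapsto w$ is Lipschitz into $C[0,A]$ and continuous for the supremum norm on $[0,\infty)$.
\item[$(iii)$] We have $KW'\ge\min\{Kw,1+\kappa\}-C\eps$ on $[0,\ell/2]$, and $KW'\ge1-C\eps$ on $[\ell/2,\infty)$.
\end{enumerate}
\end{lemma}

Part $(i)$ of the next lemma is the result of Cohen and Young \cite{CY}. We repeat their supersolution argument because we need uniformity over $\mM$.

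\begin{lemma}\label{lem:basic}
$(i)$ Both $v(z)$ and the payoff of the barrier $\ell$ equal $\eps^{-1}V_D(\eps z)+\mO(1)$, uniformly in $z\ge0$.

$(ii)$ For every strategy and initial surplus, $\ \E\int_0^\tau e^{-qt-\alpha X_t}dt+\dv{e^{-\alpha\,\cdot}}\le C$.
\end{lemma}

\begin{proof}
$(i)$ The assertion for the barrier follows from Lemma \ref{lem:W}$(i)$. Extend $V_D$ by $Kg$ to negative arguments, and let $\varphi(z)=\eps^{-1}V_D(\eps z)+C_1$. Because $V_D''$ is Lipschitz on $[-1,\infty)$ and $\frac12\sigma^2V_D''+\mu V_D'\le\delta V_D$, Taylor's formula gives $\mL\varphi\le(C-\delta C_1)\eps^2$. For large $C_1$, we have $\mL\varphi\le0$ and $\varphi'\ge1$ on $[0,\infty)$, and $\varphi\ge0$ on $[-L,\infty)$. Then \eqref{eq:dynkin} gives $v\le\varphi$.

$(ii)$ Apply \eqref{eq:dynkin} to $\varphi(z)=e^{\alpha L}-e^{-\alpha z}$. This function is bounded and non-negative on $[-L,\infty)$, and $\mL\varphi(z)\le(\mu\eps\alpha-\frac12\sigma^2\alpha^2)e^{-\alpha z}$.
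\end{proof}

We also need two statistical facts.

\begin{lemma}\label{lem:stat}
$(i)$ Let $d\nu_\pm=(1\pm\eta\chi)\,d\nu_0$, with $\chi$ bounded, $\int\chi\,d\nu_0=0$, and $|\eta\chi|\le1/2$. Let $\Lambda=d\PP_-/d\PP_+$ be the likelihood ratio of the claims up to time $t$, and suppose $\eta^2t\le C_0$. If $G\ge0$ is a non-zero, square-integrable function of those claims, then
\[
\E_+\big[G\,(1\wedge\Lambda)\big]\ge\kappa\,(\E_+G)^2\big/(\E_+G^2)^{1/2},
\]
in which $\kappa$ also depends on $C_0$ and $\|\chi\|$.

$(ii)$ Let $z\ge1$, and let $N\ge0$ be a random integer with $\PP(N\le j)\le Cj^3/z^6$ for all $j\ge1$. On $\{2^i\le N<2^{i+1}\}$, let $\widehat F$ be the empirical distribution function of the first $2^i$ claims. On $\{N=0\}$, let it be any fixed distribution function on $[0,L]$. Then $\E\|\widehat F-F\|^2\le C/z^2$.
\end{lemma}

\begin{proof}
$(i)$ We have
\[
\E_+\Lambda^{-2}=\exp\Big(t\int\Big[\frac{(1+\eta\chi)^3}{(1-\eta\chi)^2}-(1+\eta\chi)\Big]d\nu_0\Big)\le e^{C\eta^2t},
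\]
because the term linear in $\eta$ integrates to zero. Two applications of the Cauchy--Schwarz inequality give $(\E_+G)^2\le\E_+[G(1\wedge\Lambda)]\,(\E_+G^2)^{1/2}(1+\E_+\Lambda^{-2})^{1/2}$.

$(ii)$ By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, the empirical distribution function $F_j$ of $j$ claims satisfies $\E\|F_j-F\|^4\le C/j^2$. The Cauchy--Schwarz inequality then gives
\[
\E\|\widehat F-F\|^2\le\PP(N=0)+C\sum_{i\ge0}2^{-i}\min\{1,2^{3i/2}z^{-3}\}\le C/z^2.\qedhere
\]
\end{proof}

\subsection{Lower bounds when $K<2$}\label{sec:lower}

From a bounded level $y$, the barrier $\ell$ earns about $KW(y)$, while a bounded barrier $a\ge y$ earns about $W(y)/w(a)$. The two are tied when $Kw(a)=1$. We begin by constructing a tie that can be broken without changing the known moments.

\begin{lemma}\label{lem:pair}
Suppose $K<2$. There is $L_0=L_0(\mu,\sigma,\delta)$ such that, for $L\ge L_0$ and $k\ge2$, there are numbers $0<z_0<Z$ and $\eta_0>0$, a bounded function $\chi$, and measures $d\nu_\eta=(1+\eta\chi)\,d\nu_0$ in $\mM_L$, $|\eta|\le\eta_0$, with the following properties. The moments $m_0,\dots,m_k$ do not depend on $\eta$, and the densities are bounded away from zero on $[0,Z]$. For $0<\eta\le\eta_0$, the corresponding functions $w_{\pm\eta}$ satisfy
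\begin{equation}\label{eq:pair}
\inf Kw_\eta\ge1+\kappa\eta,\qquad 1-C\eta\le\inf Kw_{-\eta}\le1-\kappa\eta,\qquad Kw_{-\eta}\ge1+\kappa\ \text{ off }[z_0,Z].
\end{equation}
\end{lemma}

\begin{proof}
Call $f$ a \emph{profile} if it is a non-increasing, Lipschitz, compactly supported probability density on $[0,\infty)$ with mean one. Profiles form a convex set. Each defines, through $\bar\nu=\frac12\sigma^2f$, a claim measure with $m_1=\frac12\sigma^2$ and $m_2=\sigma^2$. For this measure, \eqref{eq:volterra} at $\eps=0$ becomes $w=f+f*w$.

\emph{Step 1: a profile on each side of the tie.} Take the piecewise linear function through $(0,1)$, $(a,\frac12)$, $(2,\frac12)$, and $(2+a,0)$, and rescale both axes to obtain a profile $f_0$. The scaling factors tend to one as $a\to0$. Hence $w(0)\to1$, while the value of $w$ at the first interior corner tends to $\frac12$. Because $1<K<2$, we can fix $a$ so that $Kw(0)>1>\inf Kw$.

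Next, rescale $(e^{-y}-e^{-T})^+$ to obtain a profile $f_1$. Put $d(y)=f_1(y)-e^{-y}$ and $\tilde d(y)=d(y)-\int_y^\infty d$. Since $\int d=0$, taking Laplace transforms gives $w=1+\tilde d+\tilde d*w$. As $T\to\infty$, $\tilde d\to0$ uniformly and in $L^1$, so $\|w-1\|\to0$. Fix $T$ so that $\inf Kw>1$.

\emph{Step 2: the tie.} The profiles $f_t=(1-t)f_0+tf_1$, $0\le t\le1$, give measures in a single class $\mM_{L_1}$. Since $w(0)=f_t(0)$, Lemma \ref{lem:W}$(ii)$ provides $Z$ such that $Kw\ge1+\kappa$ on $\{0\}\cup[Z,\infty)$ for all $t$. Let $\tilde f$ be a profile with $-\tilde f'$ bounded away from zero on $[0,Z+1]$, for example a longer truncated exponential. Replace $f_t$ by $(1-\iota)f_t+\iota\tilde f$. For small $\iota>0$, the strict inequalities above persist, by Lemma \ref{lem:W}$(ii)$ applied in a larger class.

The number $\inf Kw$ is continuous in $t$, so it equals one for some $t$. Let $\nu_0$ be the corresponding measure, and choose $z_0\in(0,Z)$ so that $Kw_0\ge1+\kappa$ off $[z_0,Z]$. Choose $L_0$ larger than the right endpoint of the support of $\nu_0$ and than twice the supremum of its density.

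\emph{Step 3: breaking the tie.} Choose a Lipschitz function $h$ with $h(0)=0$, $h\ge0$ on $[0,Z]$, $h=1$ on $[z_0,Z]$, and $h=0$ on $[Z+1,\infty)$. By adding a polynomial times a bump function supported in $(Z,Z+1)$, arrange that $\int y^jh(y)\,dy=0$ for $0\le j<k$. Set $\bar\nu_\eta=\bar\nu_0+\eta h$. For small $|\eta|$, this defines a measure of the stated form, with the same moments $m_0,\dots,m_k$ as $\nu_0$. Subtracting the two renewal equations gives
\[
m_1(w_\eta-w_0)=\eta\,(h+h*w_\eta)+\bar\nu_0*(w_\eta-w_0).
\]
On $[0,Z]$, both $h$ and $h*w_\eta$ are non-negative. Therefore $(w_\eta-w_0)/\eta\ge h/m_1$ there, for either sign of $\eta$. Together with the continuity and Lipschitz statements in Lemma \ref{lem:W}$(ii)$, this proves \eqref{eq:pair}.
\end{proof}

In the rest of this subsection, the subscripts $\pm$ refer to $\nu_{\pm\eta}$. The next lemma shows that, near zero, every strategy loses an amount of order $\eta$ in one of the two models.

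\begin{lemma}\label{lem:local}
There are constants $A>Z$, $M\ge1$, and $\pi_0>0$ such that, after $\eta_0$ is decreased, the following holds. Let $M\eps\le\eta\le\eta_0$, let $y\in[0,z_0]$, let $D$ be any strategy started from $y$, and put $\pi_\pm=\E_\pm[e^{-qT_A};T_A<\tau]$. Then
\begin{equation}\label{eq:local1}
r_-(y;D)\ge\eta\,\pi_-,\qquad r_+(y;D)\ge\kappa\eta\,(\pi_0-\pi_+),
\end{equation}
and
\begin{equation}\label{eq:local2}
r_+(y;D)+r_-(y;D)\ge\kappa\eta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The model $\nu_{-\eta}$.} The constants in this paragraph do not depend on $A$. For large $M$, Lemma \ref{lem:W}$(ii)$, $(iii)$ and \eqref{eq:pair} show that the minimum $\omega_-$ of $W_-'$ on $[0,\infty)$ is attained in $[z_0,Z]$, and that $K+\kappa\eta\le1/\omega_-\le2K$. A barrier at the minimizer gives $v_-(y)\ge W_-(y)/\omega_-$. By \eqref{eq:budget},
\[
J_-(y;D)\le\dv1_{T_A}+\pi_-v_-(A)\le\frac{W_-(y)-\pi_-W_-(A)}{\omega_-}+\pi_-v_-(A).
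\]
Hence $r_-(y;D)\ge\pi_-\big(W_-(A)/\omega_--v_-(A)\big)$. To bound $v_-(A)$, note that Lemma \ref{lem:W}$(iii)$ and \eqref{eq:pair} give
\[
1\le(K+C\eps)W_-'+C\eta\,\mathbf 1_{[0,Z]}\quad\text{on }[0,\infty).
\]
Integrate this against the dividends of any strategy started from $A$. By \eqref{eq:budget} and Lemma \ref{lem:basic}$(ii)$, we obtain $v_-(A)\le(K+C\eps)W_-(A)+C\eta$. Since $W_-(A)\ge A/(2K)$, for large $M$ we have
\[
W_-(A)/\omega_--v_-(A)\ge(\kappa A-C)\eta .
\]
Fix $A>Z$ so that the right side is at least $\eta$. This proves the first inequality in \eqref{eq:local1}.

\emph{The model $\nu_\eta$.} Let $\omega_+=\min_{[0,A]}W_+'$ and $\vartheta=v_+(A)/W_+(A)$. The barrier $\ell$ gives $\vartheta\ge K-C\eps$, while $K\omega_+\ge1+\kappa\eta-C_A\eps$. After $M$ is increased, $\vartheta-1/\omega_+\ge\kappa\eta$. Paying nothing until $T_A$ shows that $v_+(y)\ge\vartheta W_+(y)$. Bounding $J_+$ as we bounded $J_-$, we get
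\[
r_+(y;D)\ge(\vartheta-1/\omega_+)\big(W_+(y)-\pi_+W_+(A)\big).
\]
The last factor is non-negative by \eqref{eq:budget}. The second inequality in \eqref{eq:local1} follows, with $\pi_0$ a positive lower bound for $W_+(0)/W_+(A)$.

\emph{Both models.} Couple the two claim processes so that their arrival times agree and each claim size differs with probability at most $C\eta$. From any level below $A$, ruin occurs within one time unit with probability at least $\kappa$, whatever the strategy. The expected number of claims up to $T_A\wedge\tau$ is therefore bounded, and $|\pi_+-\pi_-|\le C\eta$. Decrease $\eta_0$ so that $C\eta_0\le\pi_0/2$. Then either $\pi_-\ge\pi_0/4$ or $\pi_0-\pi_+\ge\pi_0/4$, which gives \eqref{eq:local2}.
\end{proof}

The insurer cannot postpone this decision for longer than a time of order $1+z^2$.

\begin{lemma}\label{lem:hit}
Let $y_1\in\{0,z_0/2\}$, $I=[y_1,y_1+z_0/2]$, and $z\in[y_1,\ell]$. Suppose that no payment under $D$ takes the surplus from $[y_1,\infty)$ to below $y_1$; this is automatic if $y_1=0$. Then $T=\inf\{t:X_t\in I\}$ satisfies $\PP_\pm(T\le C+z^2,\ T<\tau)\ge\kappa$, uniformly in $\eta\le\eta_0$.
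\end{lemma}

\begin{proof}
Let $T'=\inf\{t:X_t\le L+z_0\}$. Claims are at most $L$, so $X_{T'}\ge y_1$ when $T'<\infty$. Put $t=t_0+z^2$, with $t_0$ a large constant. Because $\eps z\le b_D$, we have $z+\mu\eps t\le(2+\mu b_D)\sqrt t$ for small $\eps$. By the Berry--Esseen theorem,
\[
\PP_\pm(T'\le t)\ge\PP_\pm\big(S_t-m_1t>(2+\mu b_D)\sqrt t\,\big)\ge\kappa .
\]
Fix an integer $j$ with $jz_0/4>L+z_0+c$. With probability at least $\kappa$, the time unit after $T'$ contains exactly $j$ claims, all with sizes in $[z_0/4,z_0/2]$. On that event, the surplus falls to $y_1+z_0/2$ or below, and neither a claim nor a payment can carry it across $I$.
\end{proof}

\begin{proposition}\label{prop:lower}
If $K<2$, $L\ge L_0$, and $k\ge2$, then, for all large $n$ and all $x\in[0,b_D]$,
\[
R_{n,k}(x)\ge\frac{\kappa}{\sqrt n+nx}\,,\qquad \Rb_{n,k}(x)\ge\frac{\kappa}{\sqrt n}\,.
\]
\end{proposition}

\begin{proof}
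Let $z=x/\eps\le\ell$. For the first bound, take $\eta=\min\{\eta_0,\,M(1+b_D)/(1+z)\}$, which is at least $M\eps$. Apply Lemma \ref{lem:hit} with $y_1=0$, let $t=C+z^2$, and let $G$ be the indicator of $\{T\le t,\,T<\tau\}$. Both $qt$ and $\eta^2t$ are bounded. The pair $(X_T,D^T)$ is the same function of the observed claims in the two models. Thus \eqref{eq:restart}, \eqref{eq:local2}, and Lemma \ref{lem:stat}$(i)$ give
\begin{align*}
r_+(z;D)+r_-(z;D)&\ge e^{-qt}\,\E_+\Big[G\big(r_+(X_T;D^T)+\Lambda\,r_-(X_T;D^T)\big)\Big]\\
&\ge\kappa\eta\,\E_+\big[G(1\wedge\Lambda)\big]\ge\frac{\kappa}{1+z}\,.
\end{align*}
Multiplication by $\eps$ proves the first bound.

For the second, take $\eta=\eta_0$, and let $D$ be a band strategy. If $z\le z_0$, use \eqref{eq:local2}. If $z>z_0$, there are two cases.

Suppose $[z_0/2,A)\not\subset\mC$. Then $A$ cannot be reached from $I=[0,z_0/2]$. Thus $\pi_+=0$, and $r_+\ge\kappa$ on $I$ by \eqref{eq:local1}.

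Suppose $[z_0/2,A)\subset\mC$. Then $A$ is reached from $I=[z_0/2,z_0]$ whenever there is no claim for a time $A/c$. Thus $\pi_-\ge\kappa$, and $r_-\ge\kappa$ on $I$. Also, no payment crosses $z_0/2$, because this point belongs to $\mC$.

The continuation of a band strategy is the same band strategy. In either case, Lemma \ref{lem:hit} and \eqref{eq:restart} give $\max\{r_+(z;D),r_-(z;D)\}\ge\kappa$.
\end{proof}

\subsection{A strategy with regret $\mO\big(1/(\sqrt n+nx)\big)$}\label{sec:upper}

The upper bound holds for every $K$. It rests on the following description of the value function, which we prove in Appendix \ref{app:v}.

\begin{lemma}\label{lem:shape}
There is $A_0$ such that the following hold for every $\nu\in\mM$.
\begin{enumerate}
\item[$(i)$] In a neighborhood of $[A_0,\ell-A_0]$, $v$ is $C^1$ and $\mL v=0$.
\item[$(ii)$] Almost everywhere, $v'\le C$ on $[0,\infty)$ and $v'\le1+C\eps^2$ on $[\ell-A_0,\infty)$.
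\item[$(iii)$] For each $z\ge L$, there is an affine function that differs from $v'$ by at most $C(\eps^2+e^{-\alpha z})$ a.e.\ on $[z-L,z]$.
\end{enumerate}
\end{lemma}

Next, we bound the cost of optimizing in the wrong model. The argument follows the simulation lemma of reinforcement learning \cite{KS}. A direct use of that argument would lose the factor $1/q=n/\delta$; matching two moments removes this factor.

\begin{lemma}\label{lem:stable}
Let $\nu,\nu^*\in\mM$ have the same $m_1$, and let $D^*$ be the optimal band strategy for $\nu^*$. Under $\nu$, we have $r(z;D^*)\le C\|\bar\nu-\bar\nu^*\|$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Let $v^*$ and $p^*$ belong to $\nu^*$, put $d=\bar\nu-\bar\nu^*$, and define
\[
\mathcal E(z)=\int\big(v^*(z-y)-v^*(z)\big)(\nu-\nu^*)(dy)=-v^*(0)d(z)-\int_0^z(v^*)'(z-y)\,d(y)\,dy .
\]
The function $d$ vanishes on $[L,\infty)$. It is orthogonal to affine functions, because the two measures share $m_1$ and $m_2$. Lemmas \ref{lem:basic}$(i)$ and \ref{lem:shape} therefore give $|\mathcal E(z)|\le C\|d\|(\eps^2+e^{-\alpha z})$.

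For any strategy, if there is no claim in $(s,t]$, then $1\le(v^*)'\le p^*$ implies
\[
v^*(X_t)+D_t-D_s\le v^*\big(X_s+c(t-s)\big)\le v^*(X_s)+\int_0^{c(t-s)}p^*(X_s+y)\,dy .
\]
Summing over fine partitions gives $dv^*(X_t)+dD_t\le c\,p^*(X_t)\,dt$, apart from the jumps caused by claims. Equality holds for $D^*$, by Section \ref{sec:known}. Discount, compensate the claims under $\nu$, and let time tend to infinity, using the linear growth of $v^*$. We obtain
\[
J(z;D)\le v^*(z)+\E\int_0^\tau e^{-qt}\mathcal E(X_t)\,dt,
\]
with equality for $D^*$. By Lemma \ref{lem:basic}$(ii)$ and $q=\delta\eps^2$, the last term has absolute value at most $C\|d\|$ for every strategy. Hence $v(z)\le v^*(z)+C\|d\|\le J(z;D^*)+2C\|d\|$.
\end{proof}

\begin{proposition}\label{prop:upper}
For every $K$ and $k\ge2$, we have $R_{n,k}(x)\le C/(\sqrt n+nx)$ for all large $n$ and all $x\in[0,b_D]$.
\end{proposition}

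\begin{proof}
Given $\mathbf m$ and $z\le\ell$, we need a strategy with $r\le C/(1+z)$ throughout $\mM(\mathbf m)$. If $z\le4(A_0+L+1)$, use the barrier $\ell$ and Lemma \ref{lem:basic}$(i)$.

Otherwise, put $\ell'=\ell-A_0$ and $z'=z\wedge\ell'$, and fix a finite $\eps$-net of $\mM(\mathbf m)$. Follow the barrier $\ell'$ until the first time $T$ at which the surplus is below $z'/2$. Let $N$ be the number of claims by then, and form $\widehat F$ as in Lemma \ref{lem:stat}$(ii)$. Select an element $\nu^*$ of the net whose tail is closest to $m_0(1-\widehat F)$, and follow its optimal band strategy from $T$ onward.

By Lemma \ref{lem:shape}$(ii)$, the initial payment $z-z'$ loses at most $C\eps^2$. After that payment and up to $T$, the surplus stays in $[A_0,\ell']$. By \eqref{eq:dynkin} and Lemma \ref{lem:shape}$(i)$,
\[
v(z')-\dv1_T-\E\big[e^{-qT}v(X_T)\big]=\big(v'(\ell')-1\big)\dv1_T\le C\eps^2v(z')\le C\eps ,
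\]
in which $\dv1_T$ is computed from $z'$. Lemma \ref{lem:stable} now gives
\begin{equation}\label{eq:explore}
r(z;D)\le C\eps+C\,\E\|\bar\nu-\bar\nu^*\|\le C\eps+C\,\E\|\widehat F-F\| .
\end{equation}

Let $E_i$ be the interarrival times and $Y_i$ the claims. The random walk $\Sigma_j=\sum_{i\le j}(m_1E_i-Y_i)$ is centered. By considering the last visit to the barrier, we see that the surplus after the $j$th claim, $j\le N$, is at least $z'-L-2\max_{i\le j}|\Sigma_i|$. Thus $N\le j$ forces $\max_{i\le j}|\Sigma_i|\ge z'/8$. Doob's inequality with sixth moments gives $\PP(N\le j)\le Cj^3/z^6$. By Lemma \ref{lem:stat}$(ii)$ and $\eps\le b_D/z$, the right side of \eqref{eq:explore} is at most $C/z$.
\end{proof}

We can now state the first main result.

\begin{thm}\label{thm:low}
Suppose $K<2$ and $L\ge L_0(\mu,\sigma,\delta)$. For every $k\ge2$, there are $\kappa,C>0$ such that, for all large $n$ and all $x\in[0,b_D]$,
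\[
\frac{\kappa}{\sqrt n}\le\Rb_{n,k}(x)\le\frac{C}{\sqrt n}\,,\qquad
\frac{\kappa}{\sqrt n+nx}\le R_{n,k}(x)\le\frac{C}{\sqrt n+nx}\,.
\]
The barrier $b_D$ attains the first upper bound.
\end{thm}

\begin{proof}
Combine Lemma \ref{lem:basic}$(i)$ with Propositions \ref{prop:lower} and \ref{prop:upper}.
\end{proof}

\begin{remark}
The lower bounds use only two models at a time. Their claims are bounded, so they satisfy the hypotheses of \cite{CY}, and the lower bounds remain valid for any larger class of models. For band strategies, the two models depend on neither $n$ nor $x$. The same fixed pair gives the lower bound $\kappa/\sqrt n$ for all strategies at $x=0$, by \eqref{eq:local2}. For general strategies at a fixed $x>0$, the pair depends on $n$, so that bound is a worst-case statement.
\end{remark}

\subsection{The minimax regret when $K\ge2$}\label{sec:high}

In this subsection, $x\in(0,b_D)$ is fixed, $z=x/\eps$, and constants may also depend on $x$. The following inequality explains the threshold $2$. Its proof adapts the second-moment argument behind the maximal inequality of Dubins and Schwarz \cite{DS}.

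\begin{lemma}\label{lem:half}
We have $w\ge\frac12+\kappa$ on $[0,\infty)$, uniformly over $\mM$.
\end{lemma}

\begin{proof}
Take $\eps=0$, start from $a\ge0$, and use the barrier $a$; then $\E\tau<\infty$. Apply \eqref{eq:dynkin} to $W(y)$, $y$, $(a-y)^2$, and $\int_0^yW$, using \eqref{eq:duhamel} for the last function. We obtain
\[
W(a)=w(a)\E D_\tau,\quad \E(a-X_\tau)=\E D_\tau,\quad \E(a-X_\tau)^2=\sigma^2\E\tau,\quad \tfrac12\sigma^2\E\tau\le W(a)\E D_\tau .
\]
Because the claims have a density, $X_\tau$ is not constant. Therefore
\[
(\E D_\tau)^2<\E(a-X_\tau)^2\le2w(a)(\E D_\tau)^2 ,
\]
and $w(a)>\frac12$. Uniformity follows from Lemma \ref{lem:W}$(ii)$ and the compactness of $\mM$.
\end{proof}

Let $b_\eps=b_\eps(\nu)$ be the minimizer of $g_\eps'$. We next express the regret in terms of the distance from $b_\eps$ at which dividends are paid.

\begin{lemma}\label{lem:quad}
Suppose $K\ge2$, and put $\Psi(y)=\min\{(\eps y-b_\eps)^2,1\}$. Every strategy satisfies
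\begin{equation}\label{eq:quadlow}
r(z;D)\ge\kappa\dv{\Psi}-\mO(\eps^\infty).
\end{equation}
Let $x_1=(x+b_D)/2$. Suppose that $D$ pays nothing until the surplus reaches $x_1/\eps$, and then uses a barrier $\hat b/\eps$, with $\hat b\in[x_1,2b_D]$ chosen from the claims observed so far. Then
\begin{equation}\label{eq:quadup}
\eps\,r(z;D)\le C\,\E(\hat b-b_\eps)^2+\mO(\eps^\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega=g_\eps'(b_\eps)$. By Lemma \ref{lem:W}$(i)$, $b_\eps=b_D+\mO(\eps)$ and $\omega=1/K+\mO(\eps)$. Lemmas \ref{lem:half} and \ref{lem:W}$(iii)$ give $W'/\omega\ge1+\kappa$ on $[0,\ell/2]$. On $[\ell/2,\infty)$, we have $W'(y)=g_\eps'(\eps y)+\mO(\eps^\infty)$. Consequently,
\[
\frac{W'}{\omega}\ge1+\kappa\Psi-\mO(\eps^\infty)\ \text{ on }[0,\infty),\qquad
\frac{W'}{\omega}\le1+C\Psi+\mO(\eps^\infty)\ \text{ on }[\ell/2,2\ell].
\]
The first inequality, \eqref{eq:budget}, and $J\le C/\eps$ give $J(z;D)+\kappa\dv\Psi\le W(z)/\omega+\mO(\eps^\infty)$. The second shows that the barrier $b_\eps/\eps$ earns at least $W(z)/\omega-\mO(\eps^\infty)$. Hence $v(z)=W(z)/\omega+\mO(\eps^\infty)$, and \eqref{eq:quadlow} follows.

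For \eqref{eq:quadup}, let $T=T_{x_1/\eps}$. The payoff is $W(x_1/\eps)\,\E[e^{-qT}/W'(\hat b/\eps);\,T<\tau]$, and $W(x_1/\eps)\,\E[e^{-qT};T<\tau]=W(z)$. Now use the second inequality and $W(x_1/\eps)\le C/\eps$.
\end{proof}

The dependence of $b_\eps$ on $\nu$ is computed in Appendix \ref{app:b}.

\begin{lemma}\label{lem:b}
Uniformly over $\mM$, $b_\eps$ has a Taylor expansion in $\eps$ to every order. The coefficient of $\eps^i$ is a polynomial in $m_3,\dots,m_{i+2}$, whose coefficients depend only on $\mu,\sigma,\delta$. The expansion begins
\[
b_\eps=b_D+a_3m_3\,\eps+\big(a_4m_4+a_{33}m_3^2\big)\eps^2+\mO(\eps^3).
\]
We have $a_3=0$ if and only if $\ln K=2(2+\rho^2)/(3+\rho^2)$. This equation determines a single value $K=K_*>2$, and $a_4\ne0$ at that value.
\end{lemma}

\begin{thm}\label{thm:high}
Suppose $K\ge2$ and $L^4>3\sigma^2$, and fix $x\in(0,b_D)$. Let $j=1$ if $K\ne K_*$, and let $j=2$ if $K=K_*$. There are $\kappa,C>0$ such that, for all large $n$,
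\[
\frac{\kappa}{n^j}\le\Rb_{n,2}(x)\le\frac{C}{n^j}\,,\qquad
\frac{\kappa}{n^{j+1}}\le R_{n,2}(x)\le\frac{C}{n^{j+1}}\,.
\]
The barrier $b_D$ attains the first upper bound. Moreover, $\Rb_{n,k}(x)=\mO(n^{-(k-1)})$ for every $k\ge2$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:b}, $b_\eps=b_D+\eps^j\Theta(\nu)+\mO(\eps^{j+1})$. Here $\Theta$ is a non-zero multiple of $m_{j+2}$ plus a polynomial in lower moments.

\emph{Upper bounds.} Taking $\hat b=b_D$ in \eqref{eq:quadup} gives regret at most $C\eps^{2j}$. Taking for $\hat b$ the Taylor polynomial of $b_\eps$ of degree $k-2$, which depends only on $\mathbf m$, gives regret at most $C\eps^{2(k-1)}$.

For the learning strategy, let $N$ be the number of claims before $z+ct-S_t$ reaches $x_1/\eps$, ignoring ruin. If $N\le i$, then a partial sum of at most $i+1$ of the variables $cE_1-Y_1,\,cE_2-Y_2,\dots$ exceeds $\kappa/\eps$. These variables have mean $\mO(\eps)$. For $1\le i\le\eps^{-2}$, Doob's inequality gives $\PP(N\le i)\le C\eps^6i^3$, and this bound is trivial for larger $i$. Form $\widehat F$ as in Lemma \ref{lem:stat}$(ii)$, and put $\hat b=b_D+\eps^j\Theta(m_0\widehat F)$. Moments of distributions on $[0,L]$ are Lipschitz in the supremum norm of the distribution function. Hence $\E(\hat b-b_\eps)^2\le C\eps^{2j+2}$, and \eqref{eq:quadup} gives the required bound.

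\emph{Two models.} Let $\nu_0$ have constant density $3\sigma^2/L^3<L$ on $[0,L]$, and let $\chi$ be the Legendre polynomial of degree $j+2$ on $[0,L]$. For small $\eta_0$ and $0<\eta\le\eta_0$, the measures $d\nu_\pm=(1\pm\eta\chi)d\nu_0$ belong to $\mM$. They share $m_0,\dots,m_{j+1}$, and their moments $m_{j+2}$ differ by a non-zero multiple of $\eta$. Thus, for a large constant $M$,
\[
\Delta:=|b_\eps(\nu_+)-b_\eps(\nu_-)|\ge\kappa\eta\eps^j\qquad\text{if }M\eps\le\eta\le\eta_0 .
\]
It suffices to prove $\max\{r_+,r_-\}\ge\kappa\Delta^2/\eps$, with $\eta=\eta_0$ for band strategies and with $\eta=M\eps$ for general strategies.

\emph{Band strategies.} Started from $z$, a band strategy pays only at levels in $[0,z]\cup\{a\}$, for a single number $a$. For one of the two signs, $|\eps a-b_\eps(\nu_\pm)|\ge\Delta/2$. Since $x<b_D$ and $\Delta\to0$, we then have $\Psi_\pm\ge\Delta^2/4$ at every level of payment. For that sign, \eqref{eq:quadlow} gives $r\ge\kappa\Delta^2(v-r)-\mO(\eps^\infty)$. The bound follows from $v(z)\ge x/\eps$.

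\emph{General strategies.} Let $t=t_0/\eps^2$ and $G=\int_{[0,t]}e^{-qs}dD_s$. Both $G$ and $X_t^+$ are at most $\sup_{s\le t}(z+cs-S_s)$, whose $L^2$ norm is at most $C(1+t_0)/\eps$. Since $v(y)\le y+C/\eps$,
\[
J_+(z;D)\le\E_+G+C(1+t_0)e^{-\delta t_0}/\eps .
\]
Fix $t_0$ so that the last term is at most $x/(4\eps)$. If $r_+\ge x/(2\eps)$, we are done. Otherwise, $\E_+G\ge x/(4\eps)$. At every level, $\Psi_++\Psi_-\ge\Delta^2/4$, and $\eta^2t=M^2t_0$ is bounded. Adding \eqref{eq:quadlow} for the two models and applying Lemma \ref{lem:stat}$(i)$, we obtain
\[
r_++r_-\ge\kappa\Delta^2\,\E_+\big[G(1\wedge\Lambda)\big]-\mO(\eps^\infty)\ge\kappa\Delta^2/\eps.\qedhere
\]
\end{proof}

\begin{example}
By \eqref{eq:K}, $K$ is an increasing function of $\mu^2/(\delta\sigma^2)$. Numerically, $K=2$ when this ratio is $0.888$, and $K=K_*\approx4.21$ when it is $2.51$. The diffusion in \cite[Example 3.1]{CY} has $\mu=1.4$, $\sigma^2=60$, and $\delta=0.1$, so $K\approx1.34$. For this diffusion and large $L$, Theorem \ref{thm:low} shows that no band strategy based on finitely many moments improves on $b_D$ in worst-case order. If $\mu$ is raised above approximately $2.31$, then Theorem \ref{thm:high} applies. At each fixed $x\in(0,b_D)$, the diffusion barrier then loses only $\mO(1/n)$, uniformly over $\mM_L$.
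\end{example}

\appendix

\section{Proof of Lemma \ref{lem:W}}\label{app:W}

Let $\Phi(s)=s^{-1}\int_0^L(1-e^{-sy})\bar\nu(y)\,dy$, an entire function with $\Phi(0)=\sigma^2/2$. The Laplace transform of $W$ is
\[
\frac{\sigma^2/2}{s^2\Phi(s)+\mu\eps s-\delta\eps^2}=\frac1{\eps^2Q(s/\eps)}\,,
\]
in which
\begin{equation}\label{eq:Q}
Q(u)=(u-\gamma_1)(u+\gamma_2)+\sum_{i\ge3}e_iu^i,\qquad e_i=\frac{2(-\eps)^{i-2}m_i}{i!\,\sigma^2}\,.
\end{equation}

If $\operatorname{Re}s\ge0$ and $s\ne0$, then $s\Phi(s)$ has positive real part. If $\operatorname{Re}s\ge-1$, integration by parts gives $|s\Phi(s)-m_1|\le C/|s|$. By compactness of $\mM$, there is $\alpha\in(0,1)$ such that $|\Phi(s)|\ge\kappa/(1+|s|)$ on the half-plane $\operatorname{Re}s\ge-\alpha$. On this half-plane, for a large constant $C_1$,
\[
|\eps^2Q(s/\eps)|\ge\frac{\kappa|s|^2}{1+|s|}\qquad\text{when }|s|\ge C_1\eps .
\]
By Rouch\'e's theorem, $Q$ has exactly two zeros in $|u|\le C_1$. They are simple and real, and they satisfy $u_1=\gamma_1+\mO(\eps)$ and $u_2=-\gamma_2+\mO(\eps)$. Define
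\begin{equation}\label{eq:geps}
g_\eps(x)=\frac{e^{u_1x}}{Q'(u_1)}+\frac{e^{u_2x}}{Q'(u_2)}\,.
\end{equation}
Since $Q'(u_1)=\Gamma+\mO(\eps)$ and $Q'(u_2)=-\Gamma+\mO(\eps)$, this function has the stated properties.

Let $\mathcal R(z)=W(z)-\eps^{-1}g_\eps(\eps z)$. The two poles cancel, so the Laplace transform of $\mathcal R$ extends analytically to $\operatorname{Re}s\ge-\alpha$. Because $1/Q'(u_1)+1/Q'(u_2)=\mO(\eps)$, this transform is bounded by $C/|s|$ for $|s|\ge\alpha$. By the maximum principle, it is bounded by $C/(1+|s|)$ on the whole half-plane. The Paley--Wiener theorem gives $\int_0^\infty e^{2\alpha z}\mathcal R^2\,dz\le C$.

On $[0,L]$, $\mathcal R$ and $\mathcal R'$ are bounded, by \eqref{eq:volterra} and Gronwall's inequality. For $z\ge L$,
\[
c\mathcal R'(z)=(m_0+q)\mathcal R(z)-\int\mathcal R(z-y)\,\nu(dy).
\]
Hence $e^{\alpha z}\mathcal R$ is bounded in $H^1(0,\infty)$, and therefore in the supremum norm. The last display then bounds $e^{\alpha z}\mathcal R'$. This proves $(i)$.

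Gronwall's inequality in \eqref{eq:volterra} shows that $W'$, as an element of $C[0,A]$, is Lipschitz in $(\eps,\bar\nu)$. Letting $\eps\to0$ in $(i)$ gives $|w(z)-1|\le Ce^{-\alpha z}$. These two facts prove $(ii)$.

For $z\le\ell/2$, part $(i)$ gives $KW'(z)\ge Kg'(b_D/2)-C\eps-Ce^{-\alpha z}$. This is at least $1+\kappa$ once $z$ exceeds a constant; below that constant, use $(ii)$. For $z\ge\ell/2$, use $(i)$ and $\min g_\eps'=1/K+\mO(\eps)$. This proves $(iii)$.\qed

\section{Proof of Lemma \ref{lem:shape}}\label{app:v}

Let $\mA,\mB,\mC$ be the optimal partition.

\emph{Step 1: the low bands lie in a bounded interval.} Put $a=2\mu/\sigma^2$. Choose $x_0>0$ so that $4ax_0\le\min\{1,K-1\}$ and $V_D(x)\ge(1+K)x/2$ on $[0,x_0]$. By Lemma \ref{lem:basic}$(i)$,
\begin{equation}\label{eq:gain}
v(y)-y\ge\tfrac12(K-1)y-C,\qquad0\le y\le x_0/\eps .
\end{equation}
Let $y\in\mA$ with $y\le x_0/\eps$. The optimal surplus started from $y$ never exceeds $y$. The function
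\[
\varphi(z)=z+L+\eps a\big[(y+L)^2-(y-z)^2\big]
\]
is non-negative on $[-L,y]$. On $[0,y]$, it satisfies $1\le\varphi'\le2$ and $\mL\varphi\le2\mu\eps-\eps a\sigma^2=0$. By \eqref{eq:dynkin},
\[
v(y)-y\le\varphi(y)-y\le\tfrac14(K-1)y+C .
\]
Comparison with \eqref{eq:gain} bounds $y$, and hence $v(y)-y$, by a constant. At a point of $\mB\cap[0,x_0/\eps]$, the function $v(y)-y$ has the same value as at a lower point of $\mA$. So \eqref{eq:gain} bounds such points too. Consequently, there are a constant $A_1$ and a point $\beta\in\mA$ such that $\beta>x_0/\eps$ and $(A_1,\beta)\subset\mC$.

For $y\in\mA$ with $y\ge L$, the equation $p(y)=1$ can be written as
\begin{equation}\label{eq:onA}
\mu\eps-\delta\eps^2v(y)=\int_0^L\big(v'(y-t)-1\big)\bar\nu(t)\,dt\ge0 .
\end{equation}
In particular, $\beta\le v(\beta)\le\mu/(\delta\eps)$.

\emph{Step 2: the position of $\beta$.} Let $\xi=c(p-v')=-\mL v\ge0$. By \eqref{eq:duhamel} and uniqueness for Volterra equations,
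\[
v=\frac2{\sigma^2}\big(c\,v(0)W-W*\xi\big).
\]
Define $\tilde v$ by the same formula with $\xi\mathbf 1_{[0,A_1]}$ in place of $\xi$. Then $\tilde v=v$ on $[0,\beta]$, and $\tilde v'\ge v'\ge1$ a.e., because $W$ is non-negative and non-decreasing. On $(A_1,\infty)$, $\tilde v'$ is continuous, and $\tilde v'(\beta)=p(\beta)=1$.

On $[0,A_1]$, the functions $v$, $p$, and $\xi$ are bounded. By Lemma \ref{lem:W}$(i)$,
\begin{equation}\label{eq:H}
\tilde v'(z)=H(\eps z)+\mO(e^{-\alpha z}),\qquad z>A_1,
\end{equation}
in which
\[
H(x)=\frac2{\sigma^2}\Big(c\,v(0)g_\eps'(x)-\int_0^{A_1}g_\eps'(x-\eps y)\,\xi(y)\,dy\Big).
\]
On compact sets, $H=\vartheta g'+\mO(\eps)$ in $C^2$, for a bounded number $\vartheta$. Now \eqref{eq:H} gives
\[
H(\eps\beta)=1+\mO(\eps^\infty),\qquad H(\eps\beta\pm\eps)\ge1-\mO(\eps^\infty).
\]
The first relation implies $\vartheta\ge\kappa$. By Taylor's formula, the two together imply $H'(\eps\beta)=\mO(\eps)$. Hence $g''(\eps\beta)=\mO(\eps)$. Since $g''(b_D)=0$ and $g'''\ge\kappa$, we conclude that $|\beta-\ell|\le C$. Taylor's formula also gives, for each fixed $A'$,
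\begin{equation}\label{eq:flat}
1\le v'\le\tilde v'\le1+C_{A'}\eps^2\quad\text{a.e. on }[\beta-A',\beta+A'].
\end{equation}

\emph{Step 3: the region above $\beta$.} By \eqref{eq:onA} and \eqref{eq:flat}, $v(\beta)\ge\mu/(\delta\eps)-C$. By \eqref{eq:onA} again, $v(\max\mA)\le\mu/(\delta\eps)$. Since $v'\ge1$, we get $\max\mA\le\beta+C$. Above $\max\mA$, we have $v'=1$. Thus $v'\le1+C_{A'}\eps^2$ a.e.\ on $[\beta-A',\infty)$.

Choose a constant $A_0$ larger than $A_1$ and than the bound on $|\beta-\ell|$. Parts $(i)$ and $(ii)$ follow, the bound $v'\le C$ coming from \eqref{eq:H} and from $v'\le p\le C$ on $[0,A_1]$. In $(iii)$, take the zero function if $z\le A_1+L$, a tangent line of $H(\eps\,\cdot)$ at $z$ if $A_1+L<z\le\beta$, and the constant one if $z>\beta$.\qed

\section{Proof of Lemma \ref{lem:b}}\label{app:b}

Solving $g_\eps''=0$ in \eqref{eq:geps} gives
\begin{equation}\label{eq:beps}
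(u_1-u_2)\,b_\eps=\ln\Big(-\frac{u_2^2\,Q'(u_1)}{u_1^2\,Q'(u_2)}\Big).
\end{equation}
The simple roots $u_1,u_2$ of \eqref{eq:Q} are analytic for complex $\eps$ in a disc that does not depend on $\nu$. The same is true of $b_\eps$, which is uniformly bounded there. Its Taylor remainders are therefore uniform. By implicit differentiation, the coefficient of $\eps^i$ is a polynomial in the moments that is homogeneous of weight $i$, when $m_l$ has weight $l-2$.

To find $a_3$ and $a_4$, let a dot denote differentiation with respect to a single coefficient $e_i$ in \eqref{eq:Q}, at the point where all these coefficients vanish. There, $u_1=\Gamma(1-\rho)/2$ and $u_2=-\Gamma(1+\rho)/2$. We have $\dot u_1=-u_1^i/\Gamma$ and $\dot u_2=u_2^i/\Gamma$, and the derivative of $Q'(u_l)$ is $2\dot u_l+iu_l^{i-1}$. Thus \eqref{eq:beps} gives
\[
\dot b=\frac{b_D(u_1^i+u_2^i)+(i+2)(u_1^{i-1}+u_2^{i-1})}{\Gamma^2}-\frac{2(u_1^i-u_2^i)}{\Gamma^3}\,.
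\]
Use $\rho\,\Gamma b_D=2\ln K$, $e_3=-\eps m_3/(3\sigma^2)$, and $e_4=\eps^2m_4/(12\sigma^2)$ to obtain
\[
a_3=\frac{(3+\rho^2)\ln K-2(2+\rho^2)}{6\sigma^2}\,,\qquad
a_4=\frac{\Gamma\big[(1+6\rho^2+\rho^4)\ln K-2\rho^2(7+\rho^2)\big]}{48\,\sigma^2\rho}\,.
\]

As a function of $t=\rho^2\in(0,1)$, $\ln K=2\sum_{i\ge1}t^i/(2i-1)$ increases from $0$ to $\infty$, with derivative at least $2$. The function $2(2+t)/(3+t)$ starts at $4/3$ and has derivative in $(0,2/9)$. Hence $a_3$ has exactly one zero, at which $\ln K>4/3>\ln2$. At this zero,
\[
a_4=\frac{\Gamma\,(1-4\rho^2-\rho^4)}{12\,\sigma^2\rho\,(3+\rho^2)}\,.
\]
Since $\rho=1/2$ gives $K=\sqrt3<2$, the zero has $\rho>1/2$. Therefore $a_4<0$ there.\qed

\end{document}
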